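# Monotone Sparse Bayesian Learning Algorithms: From Minimal Majorizers to the Limits of Learned Update Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse Bayesian learning (SBL) update rule that sees only three numbers per coordinate, the variance $\gamma$ and the statistics $T_1$ and $T_2$, can be run on a measurement matrix of any size. The classical algorithms have this form, as do the layers of a recently proposed neural network. We ask which of these rules are monotone, meaning that they never increase the SBL objective on any problem. We prove that every monotone rule is a descent step for a separable majorizer, so that majorization-minimization accounts for all of them. The EM and $p$-SBL majorizers turn out not to be minimal. We find the least majorizer below each, and join these two by an explicit family of minimal majorizers. Geometric means of monotone rules are always monotone, whereas arithmetic means need not be, which answers an open question. Finally, we show that the multiplicative update of MacKay and Tipping is extremal in the whole class. No monotone rule removes a vanishing variance at a faster linear rate. In the denoising problem, the best monotone network with $J$ layers has an expected objective gap of order $J^{-3}$, and the untrained multiplicative update attains the optimal constant.

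## I. Introduction

In sparse signal recovery with multiple measurement vectors, one observes

$$\mathbf y_l=\boldsymbol\Phi\mathbf x_l+\mathbf n_l,\qquad l=1,\dots,L,$$

where $\boldsymbol\Phi\in\mathbb R^{N\times M}$ is known, the $\mathbf x_l$ share a small support, and $\mathbf n_l\sim\mathcal N(0,\sigma^2\mathbf I)$ with $\sigma^2>0$. SBL [2], [3] gives the $i$-th coefficient a Gaussian prior of variance $\gamma_i$ and estimates $\boldsymbol\gamma$ by minimizing a non-convex objective $f$. Algorithms for this task have been both derived by hand and learned from data.

*Model-based approaches:* The standard choices are expectation-maximization (EM-SBL) [3], the multiplicative update (MU-SBL) [2], [4], and convex bounding [5]. Related majorization-minimization (MM) derivations appear in [6], [7]. Yu, Shen and Song [8] obtain the three algorithms from different linearizations and compare their rates in denoising. Coordinate methods [9] and the parallel methods of Ollila et al. [10] can set a variance exactly to zero, but they rely on sequential updates or on problem-dependent step sizes.

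*Learned approaches:* Balaji, Chen, Cabric and Rao [1] observe that the classical algorithms apply one scalar function of $(\gamma,T_1,T_2)$ to every coordinate. They show that EM-SBL and MU-SBL are descent steps for a common majorizer, and they learn convex combinations of update rules and of majorizers. They leave open whether rules from different majorizers can be combined. To leave the MM class, they then replace the scalar function by a neural network that does not depend on the problem size. Learned corrections to convex bounding are studied in [11].

These works give sufficient conditions for descent. To our knowledge, necessary conditions have not been studied, and without them one cannot tell how much room there is for learning. We therefore ask: *Which three-input rules never increase the objective, on any problem? Can any of them outrun MU-SBL?* Our contributions are as follows.

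1. We compute the exact worst case of an SBL step over all problems consistent with given inputs. It follows that a rule is monotone if and only if it is a descent step for a separable three-input majorizer.
2. We answer the question left open in [1]. Convex combinations of rules that are valid for the EM and $p$-SBL majorizers can increase $f$. Weighted geometric means of monotone rules never do.
3. We construct a one-parameter family of majorizers that improve on the combined majorizers of [1] and cannot be improved further.
4. We prove that MU-SBL is extremal among all monotone rules in step length, in pruning rate, and in the accuracy reached at large depth in denoising.

### A. Notation and Outline

Products and functions of vectors act entrywise. We write $\boldsymbol\Gamma=\operatorname{diag}(\boldsymbol\gamma)$, $\mathbf R=\operatorname{diag}(\mathbf r)$ and $x^+=\max(x,0)$. Section II recalls the classical algorithms. Section III characterizes monotone rules, Section IV combines rules and majorizers, and Section V proves the limits on learning. The longer proofs are in the appendices.

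## II. Sparse Bayesian Learning

With $\boldsymbol\Sigma=\boldsymbol\Phi\boldsymbol\Gamma\boldsymbol\Phi^T+\sigma^2\mathbf I$, the objective is

$$f(\boldsymbol\gamma)=\log\det\boldsymbol\Sigma+\frac1L\sum_{l=1}^L\mathbf y_l^T\boldsymbol\Sigma^{-1}\mathbf y_l .$$

Its gradient is $\mathbf T_2-\mathbf T_1$, where

$$\mathbf T_1=\frac1L\sum_{l=1}^L(\boldsymbol\Phi^T\boldsymbol\Sigma^{-1}\mathbf y_l)^2,\qquad \mathbf T_2=\operatorname{diag}(\boldsymbol\Phi^T\boldsymbol\Sigma^{-1}\boldsymbol\Phi).$$

A *state* is a problem of any dimensions, together with a point $\boldsymbol\gamma>0$ at which $\mathbf T_1>0$. An *input* is a triple $\xi=(\gamma,T_1,T_2)$ of positive numbers with $\gamma T_2<1$. Each coordinate of a state supplies an input $\xi_i$. To an input we attach the three numbers

$$\ell=\gamma T_2\in(0,1),\qquad a=\gamma T_1,\qquad t=\frac{T_1}{T_2}=\frac a\ell .$$

### A. Classical SBL Algorithms

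Write an update as $\gamma\mapsto r\gamma$. EM-SBL has $r=a+1-\ell$. The $p$-SBL rule of [1] has $r=t^p$, where $p=1/2$ gives convex bounding and $p=1$ gives MU-SBL.

Both majorizers in [1] bound $f(\mathbf r\boldsymbol\gamma)-f(\boldsymbol\gamma)$ by a sum over coordinates of terms

$$g_\psi(r;\xi)=\psi(\ell,r)+a\Big(\frac1r-1\Big). \tag{1}$$

The two choices of $\psi$ are

$$\psi_{\rm P}(\ell,r)=\ell(r-1),\qquad \psi_{\rm EM}(\ell,r)=\log r+(1-\ell)\Big(\frac1r-1\Big).$$

Here the EM majorizer is scaled to be tangent to $f$.

Since $g_{\psi_{\rm P}}=\ell(r-1)(1-t/r)$, the $p$-SBL majorizer permits exactly the multipliers between $1$ and $t$. MU-SBL takes the far endpoint, an instance of the majorization-equalization idea of Févotte and Idier [12].

## III. Monotone SBL Algorithms: A Converse to the MM Principle

**Definition 1.** A *rule* is any function $r(\xi)\ge0$ of the input. It is *monotone* if, at every state, replacing all $\gamma_i$ by $r(\xi_i)\gamma_i$ simultaneously does not increase $f$.

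No continuity is assumed. Every layer of the network in [1] is a rule, whatever its weights.

**Definition 2.** A *three-input majorizer* is a real function $g(r;\xi)$ of $r>0$ and $\xi$ such that $g(1;\xi)=0$ and

$$f(\mathbf r\boldsymbol\gamma)-f(\boldsymbol\gamma)\le\sum_i g(r_i;\xi_i)$$

at every state and for every $\mathbf r>0$. It is *minimal* if no other three-input majorizer is everywhere at most $g$. A rule is *valid for $g$* if $r(\xi)>0$ and $g(r(\xi);\xi)\le0$ for every $\xi$.

### A. The Worst Case of a Step

Let $\mathcal P$ be the set of real symmetric matrices $\mathbf P$, of any size $n$, with $0\preceq\mathbf P\preceq\mathbf I$ and diagonal entries $\ell_i\in(0,1)$. For $\mathbf r>0$, put

$$F_{\mathbf P}(\mathbf r)=\log\det(\mathbf I-\mathbf P+\mathbf P\mathbf R),\qquad G_{\mathbf P}(\mathbf r;\mathbf a)=F_{\mathbf P}(\mathbf r)+\sum_i a_i\Big(\frac1{r_i}-1\Big).$$

We use three elementary facts.

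- **(F1)** As a function of $\log\mathbf r$, $F_{\mathbf P}$ is convex and has partial derivatives in $[0,1]$.
- **(F2)** Setting $r_i=1$ has the same effect as deleting row and column $i$ of $\mathbf P$.
- **(F3)** For $n=1$, $F_{\mathbf P}=\log(1+\ell(r-1))$. For the rank-one projection with diagonal $(\ell,1-\ell)$, $F_{\mathbf P}=\log(\ell r_1+(1-\ell)r_2)$.

Only (F1) needs an argument. If $\mathbf P\prec\mathbf I$, the determinant equals $\det(\mathbf I-\mathbf P)\det(\mathbf I+\mathbf H\mathbf R)$ with $\mathbf H=(\mathbf I-\mathbf P)^{-1}\mathbf P\succeq0$. Expansion in principal minors shows that it is a multi-affine polynomial in $\mathbf r$ with nonnegative coefficients. By continuity this holds on all of $\mathcal P$. Thus $F_{\mathbf P}$ is a log-sum-exp function of $\log\mathbf r$ with exponent vectors in $\{0,1\}^n$.

Call a real function $\psi$ *admissible* if $\psi(\ell,1)=0$ and

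$$F_{\mathbf P}(\mathbf r)\le\sum_i\psi(\ell_i,r_i)\qquad\text{for all }\mathbf P\in\mathcal P,\ \mathbf r>0. \tag{2}$$

Minimality is again understood pointwise. The function $\psi_{\rm P}$ is admissible by the inequality $\log\det\mathbf X\le\operatorname{tr}(\mathbf X-\mathbf I)$, applied to $\mathbf X=\mathbf I+\mathbf P^{1/2}(\mathbf R-\mathbf I)\mathbf P^{1/2}$. Then so is $\psi_{\rm EM}$, because $F_{\mathbf P}(\mathbf r)=\sum_i\log r_i+F_{\mathbf I-\mathbf P}(1/\mathbf r)$.

**Lemma 1.** *(a) At every state, the matrix $\mathbf P=\boldsymbol\Gamma^{1/2}\boldsymbol\Phi^T\boldsymbol\Sigma^{-1}\boldsymbol\Phi\boldsymbol\Gamma^{1/2}$ lies in $\mathcal P$ and has diagonal $\boldsymbol\ell$. For $\mathbf r>0$,*

$$f(\mathbf r\boldsymbol\gamma)-f(\boldsymbol\gamma)\le G_{\mathbf P}(\mathbf r;\mathbf a),$$

*with strict inequality unless $\mathbf r=\mathbf 1$.*

*(b) Let $\xi_1,\dots,\xi_n$ be inputs, and let $0\prec\mathbf P\prec\mathbf I$ have diagonal $\boldsymbol\ell$. For every large $K$ there is a state with one snapshot and $n$ groups of $K$ unit-norm columns, in which every coordinate of group $i$ has input exactly $\xi_i$. If the variances in group $i$ are multiplied by $r_i>0$, the change $\Delta_K$ in $f$ satisfies*

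$$\Delta_K/K\to G_{\mathbf P}(\mathbf r;\mathbf a).$$

*If $n=1$ and $r_1=0$, then $\Delta_K\to+\infty$.*

*Proof.* See Appendix A.

The bound in (a) is the auxiliary function of [5], [8], and its convexity in $\log\boldsymbol\gamma$ is used in [13]. The new part is (b). It says that a rule with three inputs can never count on any slack in this bound.

### B. Every Monotone Rule Is an MM Step

**Theorem 1.** *For a rule $r$, the following are equivalent.*

1. *The rule is monotone.*
2. *It does not increase $f$ at any state with one snapshot and unit-norm columns.*
3. *It is positive, and $G_{\mathbf P}(r(\xi_1),\dots,r(\xi_n);\mathbf a)\le0$ for all inputs $\xi_1,\dots,\xi_n$ and all $\mathbf P\in\mathcal P$ with diagonal $\boldsymbol\ell$.*
4. *It is valid for a minimal three-input majorizer.*

*Moreover, every three-input majorizer lies above a minimal one. The minimal ones are exactly the functions $g_\psi$ in (1) with $\psi$ minimal admissible, and they are convex in $\log r$.*

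*Proof.* See Appendix A.

*Remarks:*

1. A layer that leaves the MM class must increase $f$ on some problem.
2. For a minimal majorizer, the valid multipliers at each input form an interval containing $1$. Clipping a layer to these intervals makes it monotone for all weights. Every monotone layer is left unchanged by one such clipping.
3. By Lemma 1(a) and statement 3, a monotone rule decreases $f$ *strictly* whenever it moves. This covers MU-SBL with no assumption on $\boldsymbol\Phi$.
4. The matrices in Lemma 1(b) are square. For rules that keep zero variances at zero, appending columns of zero variance makes them as overcomplete as desired.

## IV. Combining Update Rules and Majorizers

### A. Combination of Update Rules

The objective is not convex in $\boldsymbol\gamma$, but its worst case $G_{\mathbf P}$ is convex in $\log\boldsymbol\gamma$. This indicates how rules should be averaged.

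**Theorem 2.** *(a) If $r^{(1)},\dots,r^{(Q)}$ are monotone rules and $\alpha_q\ge0$ sum to one, then $\prod_q(r^{(q)})^{\alpha_q}$ is monotone.*

*(b) With $b=a+1-\ell$, the rule*

$$r_{\rm E}=\frac{b}{\max\{1,\log(1/b)\}}$$

*is valid for the EM majorizer, and MU-SBL is valid for the $p$-SBL majorizer. For no $\alpha\in(0,1)$ is their convex combination $\alpha t+(1-\alpha)r_{\rm E}$ monotone.*

*Proof.* By (F1), $G_{\mathbf P}$ is convex in $\log\mathbf r$. Hence geometric means preserve statement 3 of Theorem 1, which proves (a).

For (b), the EM majorizer is $\log r+b/r-b$. At $r_{\rm E}$ it equals $\log b+1-b\le0$ if $b\ge1/e$, and $-\log\log(1/b)-b<0$ otherwise.

Now take two inputs with $(\ell_1,a_1)=(\epsilon^2,1)$ and $(\ell_2,a_2)=(1-\epsilon^2,\epsilon)$. As $\epsilon\to0$, the combined multipliers satisfy $\epsilon^2r_1\to\alpha$ and $r_2/\epsilon\to\alpha$. For the projection in (F3),

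$$G_{\mathbf P}=\log(\ell_1r_1+\ell_2r_2)+\Big(\frac1{r_1}-1\Big)+\epsilon\Big(\frac1{r_2}-1\Big)\longrightarrow\log\alpha-1+\frac1\alpha>0 .$$

So statement 3 of Theorem 1 fails. ∎

The question in [1] thus has a negative answer even for the two majorizers considered there. Applying the learned weights to the logarithms of the updates restores descent, with no condition relating the majorizers.

### B. Combination of Majorizers

Averaging two majorizers loses tightness. We average their convex conjugates in $\log r$ instead. Let $d(m,\ell)=m\log(m/\ell)-m+\ell$, with $0\log0=0$. For $\theta\in[0,1]$, define

$$\psi_\theta(\ell,r)=\max_{0\le m\le1}\big\{m\log r-\theta\,d(m,\ell)-(1-\theta)\,d(1-m,1-\ell)\big\}. \tag{3}$$

The endpoints are

$$\psi_1=\begin{cases}\psi_{\rm P},&\ell r\le1,\\ 1-\ell+\log(\ell r),&\ell r>1,\end{cases}\qquad \psi_0=\begin{cases}\psi_{\rm EM},&r\ge1-\ell,\\ \ell+\log(1-\ell),&r<1-\ell.\end{cases}$$

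**Theorem 3.** *For every $\theta\in[0,1]$, $g_{\psi_\theta}$ is a minimal three-input majorizer. In addition:*

*(a) $g_{\psi_1}$ is the least three-input majorizer below the $p$-SBL majorizer, and $g_{\psi_0}$ is the least one below the EM majorizer.*

*(b) For $0<\theta<1$, $\psi_\theta\le\theta\psi_{\rm P}+(1-\theta)\psi_{\rm EM}$. The inequality is strict unless $r\in\{1,(1-\ell)/\ell\}$.*

*(c) For $0<\theta<1$, the minimizer of $g_{\psi_\theta}$ is the unique root $r>a$ of*

$$\Big(\frac{r^2}{t}\Big)^{\theta}\Big(\frac{r-a}{1-\ell}\Big)^{1-\theta}=1. \tag{4}$$

*It is the EM multiplier for $\theta=0$, and $\max\{\sqrt t,a\}$ for $\theta=1$.*

*Proof.* See Appendix B.

*Remarks:*

1. Neither majorizer of [1], nor any convex combination of them, is minimal. Since there are distinct minimal majorizers, no tightest one exists.
2. The improvement matters for pruning. Fix $0<\theta<1$, and let $\gamma\to0$ with $T_1<T_2$ fixed. The minimizer of the convex combination solves $\theta\ell r^2+(1-\theta)(r-1+\ell)=a$, so it tends to $1$. Any positive weight on EM therefore destroys geometric decay. The root of (4) tends instead to $t^{\theta/(1+\theta)}<1$.
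3. The function $e^{F_{\mathbf P}}$ is the generating polynomial of a determinantal point process. The duality between tangent bounds on such polynomials and entropy inequalities, which underlies (3), is developed by Anari et al. [14].

## V. The Limits of Learning a Monotone Rule

### A. Step Length and Pruning Rate

Call two inputs $\xi,\xi'$ *complementary* if $\ell+\ell'=1$ and $a+a'=1$. Every input with $a<1$ has a complement.

**Theorem 4.** *(a) A number $r$ is the multiplier of some monotone rule at the input $\xi$ if and only if $r>0$ and*

$$\log\big(1+\ell(r-1)\big)+a\Big(\frac1r-1\Big)\le0. \tag{5}$$

*(b) The multipliers $r,r'$ of a monotone rule at complementary inputs satisfy*

$$|\log r|+|\log r'|\le|\log t|+|\log t'|, \tag{6}$$

*with equality only if the rule agrees with MU-SBL at both inputs.*

*(c) If $a<1$, the multiplier of a monotone rule lies between $1$ and $t(1-\ell)/(1-a)$. A rule whose multiplier depends only on $(T_1,T_2)$ is monotone if and only if that multiplier always lies between $1$ and $t$.*

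*(d) On any problem, let states $\boldsymbol\gamma^{(j)}$ be generated by monotone rules, which may change from step to step. Suppose that $\boldsymbol\gamma^{(j)}\to\boldsymbol\gamma^*$ with $\gamma_i^*=0$, and let $t_i^*$ be the value of $t_i$ at $\boldsymbol\gamma^*$. Then*

$$\liminf_{j\to\infty}\ \gamma_i^{(j+1)}/\gamma_i^{(j)}\ge t_i^* .$$

*If all the rules are MU-SBL, the ratio converges to $t_i^*$.*

*Proof.* (a) Necessity is statement 3 of Theorem 1 with $n=1$. For sufficiency, use the multiplier $r$ at $\xi$ and $1$ at all other inputs. By (F2), only coordinates with input $\xi$ matter. Hadamard's inequality for the positive definite matrix $\mathbf I+(r-1)\mathbf P$ then bounds $G_{\mathbf P}$ by a sum of copies of the left side of (5).

If $r\ne1$, then $\log(1+\ell(r-1))>\ell\log r>\ell(1-1/r)$. So (5) forces $(a-\ell)(r-1)>0$. A monotone rule therefore either stays put or moves in the same direction as MU-SBL.

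(b) If $t=1$, then $t'=r=r'=1$. Otherwise we may assume $t>1>t'$, so that $r\ge1\ge r'$. Put $x=\log(r/t)$ and $x'=\log(r'/t')$. Apply Theorem 1 to the projection in (F3), and use concavity of the logarithm and $e^{-x}\ge1-x$:

$$0\ge\log(ae^x+a'e^{x'})+\ell e^{-x}+\ell'e^{-x'}-1\ge(a-\ell)(x-x').$$

The last inequality is strict unless $x=x'=0$. Since $a>\ell$, and $x-x'$ is the left side of (6) minus the right side, (b) follows.

(c) By (6), $|\log r|\le|\log(t/t')|$, where $t'=(1-a)/(1-\ell)$. The direction of the step was fixed in (a). For the second claim, necessity follows by letting $\gamma\to0$, and sufficiency from the $p$-SBL majorizer.

(d) Along the sequence, $\ell_i\to0$, $a_i\to0$ and $t_i\to t_i^*$. We have $t_i^*\le1$, since otherwise $\gamma_i^{(j)}$ would eventually be nondecreasing. Now apply (c). ∎

*Remarks:*

1. By (a), a monotone rule can step further than MU-SBL at any given input with $t\ne1$. If $a<1$, then (b) says that it must give up more than it gained at every complementary input.
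2. No monotone rule sets a variance to zero while $T_1>0$. By (c), no fixed damping factor makes the parallel updates of [10] monotone on all problems, since their multipliers are unbounded as $\gamma\to0$ with $t>1$.
3. It is independence of the size that prevents exact pruning. If $M$ is known, one may zero the set $S=\{i:t_i\le1-M\ell_i\}$ and keep the other variances. Indeed, the principal submatrix satisfies $\mathbf P_S\preceq M\operatorname{diag}(\boldsymbol\ell_S)\prec\mathbf I$. The Woodbury identity then bounds the change in $f$ by $\sum_{i\in S}\big(a_i/(1-M\ell_i)-\ell_i\big)\le0$.

### B. The Best Monotone Network of a Given Depth

We now optimize over all monotone networks in the denoising problem, the benchmark of [8]. Let $\boldsymbol\Phi=\mathbf I$, $\sigma^2=1$ and $\boldsymbol\gamma^{(0)}=\mathbf 1$. The coordinates decouple. If $s$ is the mean of the squared observations in a coordinate, that coordinate contributes

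$$\mathcal E(\gamma,s)=\int_{(s-1)^+}^{\gamma}\frac{z-(s-1)}{(1+z)^2}\,dz \tag{7}$$

to the gap $f-\min f$.

**Theorem 5.** *Let $s$ have a density $\rho$ that is continuous at $1$, with $\rho(1)>0$. Let $V_J$ be the infimum of $\mathbb E\,\mathcal E(\gamma^{(J)},s)$ over all sequences of $J$ measurable monotone rules, which may depend on $J$ and $\rho$. Then*

$$\lim_{J\to\infty}J^3V_J=\frac{\pi^2}{3}\rho(1),$$

*and $J$ iterations of MU-SBL attain the same limit.*

*Proof.* See Appendix C.

At large depth, training within the monotone class therefore does not improve even the constant. In contrast, the non-monotone update $\gamma\mapsto(\gamma+(T_1-T_2)/T_2^2)^+$, which is the coordinate update of [9] applied in parallel, returns $(s-1)^+$ and closes the gap in one layer. This gives a precise reason for the decision in [1] to look beyond MM.

## VI. Conclusion and Future Work

For three-input SBL rules, monotonicity on all problems is equivalent to the MM principle. The class is closed under geometric but not arithmetic averaging. It has an explicit curve of minimal majorizers joining improved forms of the two classical ones, and MU-SBL is extremal in it.

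We have not obtained an explicit list of all minimal majorizers. The exact depth law of Theorem 5 is proved only for denoising, while Theorem 4 holds for every matrix. Our results concern the objective and the variances, and they do not rank algorithms by support recovery. A natural next question is how much faster a monotone rule can be when it also receives a few global statistics of the problem.

## Appendix A: Proof of the Converse

### A. Proof of Lemma 1

(a) Put $\mathbf B=\boldsymbol\Phi\boldsymbol\Gamma^{1/2}$, $\mathbf H=\mathbf B^T\mathbf B/\sigma^2$ and $\mathbf z_l=\mathbf B^T\boldsymbol\Sigma^{-1}\mathbf y_l$. Then $\mathbf P=\mathbf H(\mathbf I+\mathbf H)^{-1}$ satisfies $0\preceq\mathbf P\prec\mathbf I$ and has diagonal $\boldsymbol\ell$. Also $\mathbf a=\frac1L\sum_l\mathbf z_l^2$.

The new covariance is $\boldsymbol\Sigma+\mathbf B(\mathbf R-\mathbf I)\mathbf B^T$, so the log-determinant changes by $F_{\mathbf P}(\mathbf r)$. The new data term for snapshot $l$ is

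$$\min_{\boldsymbol\zeta}\ \sigma^{-2}\|\mathbf y_l-\mathbf B\boldsymbol\zeta\|^2+\boldsymbol\zeta^T\mathbf R^{-1}\boldsymbol\zeta .$$

For $\mathbf R=\mathbf I$ the minimizer is $\mathbf z_l$. For general $\mathbf R$, this quadratic has Hessian $2(\mathbf H+\mathbf R^{-1})$, and its gradient at $\mathbf z_l$ is $2\mathbf q_l$ with $\mathbf q_l=(\mathbf R^{-1}-\mathbf I)\mathbf z_l$. Completing the square gives

$$f(\mathbf r\boldsymbol\gamma)-f(\boldsymbol\gamma)=G_{\mathbf P}(\mathbf r;\mathbf a)-\frac1L\sum_l\mathbf q_l^T(\mathbf H+\mathbf R^{-1})^{-1}\mathbf q_l. \tag{8}$$

Since $\mathbf a>0$, some $\mathbf q_l$ is nonzero unless $\mathbf r=\mathbf 1$.

(b) We use $K-1$ near-copies of $\mathbf P$ to produce the determinant, and we place the data in $n$ further directions of very high signal-to-noise ratio.

For $\boldsymbol\eta\in[0,1]^n$, let

$$\mathbf P_{\boldsymbol\eta}=\mathbf P+\frac{\operatorname{diag}(\boldsymbol\ell-\boldsymbol\eta)}{K-1},\qquad \mathbf H_{\boldsymbol\eta}=\mathbf P_{\boldsymbol\eta}(\mathbf I-\mathbf P_{\boldsymbol\eta})^{-1},\qquad \tau_i=K^2\gamma_i-(K-1)(\mathbf H_{\boldsymbol\eta})_{ii}.$$

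For large $K$, $\mathbf H_{\boldsymbol\eta}$ is positive definite and bounded, and $\tau_i\to\infty$, uniformly in $\boldsymbol\eta$. The map $\boldsymbol\eta\mapsto\boldsymbol\tau/(1+\boldsymbol\tau)$ then sends $[0,1]^n$ continuously into itself. By Brouwer's theorem it has a fixed point, which we use from now on.

Let $\boldsymbol\Pi=\mathbf 1\mathbf 1^T/K$, of size $K\times K$. Define

$$\tilde{\mathbf H}=\mathbf H_{\boldsymbol\eta}\otimes(\mathbf I-\boldsymbol\Pi)+\operatorname{diag}(\boldsymbol\tau)\otimes\boldsymbol\Pi,$$

$$\tilde{\boldsymbol\gamma}=\boldsymbol\gamma\otimes\mathbf 1,\qquad \sigma^2=1/K,\qquad \boldsymbol\Phi=\sigma\tilde{\mathbf H}^{1/2}\tilde{\boldsymbol\Gamma}^{-1/2}.$$

The diagonal entries of $\tilde{\mathbf H}$ in group $i$ equal $K\gamma_i$, so the columns of $\boldsymbol\Phi$ have unit norm. The matrices of part (a) for this problem are $\tilde{\mathbf H}$ and

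$$\tilde{\mathbf P}=\mathbf P_{\boldsymbol\eta}\otimes(\mathbf I-\boldsymbol\Pi)+\operatorname{diag}(\boldsymbol\eta)\otimes\boldsymbol\Pi .$$

The diagonal entries of $\tilde{\mathbf P}$ in group $i$ equal $\ell_i$. Since $\boldsymbol\Phi$ is invertible, we can choose one snapshot with $\mathbf z=\sqrt{\mathbf a}\otimes\mathbf 1$. Every coordinate in group $i$ then has input $\xi_i$.

The vector $\mathbf q$ lies in the range of $\mathbf I\otimes\boldsymbol\Pi$, where $\tilde{\mathbf H}$ acts as $\operatorname{diag}(\boldsymbol\tau)$. So (8) becomes

$$\Delta_K=(K-1)F_{\mathbf P_{\boldsymbol\eta}}(\mathbf r)+\sum_i\log\frac{1+\tau_ir_i}{1+\tau_i}+K\sum_i a_i\frac{(1-r_i)(1+\tau_i)}{1+\tau_ir_i}.$$

As $\mathbf P_{\boldsymbol\eta}\to\mathbf P$ and $\tau_i\to\infty$, we get $\Delta_K/K\to G_{\mathbf P}(\mathbf r;\mathbf a)$.

For $n=1$, the formula extends to $r_1=0$ by continuity. There it equals $O(K)-\log(1+\tau_1)+Ka_1(1+\tau_1)$, which tends to $+\infty$. ∎

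### B. Proof of Theorem 1

*Minimal admissible functions.* Every admissible function is at least $\log(1+\ell(r-1))$. Each inequality (2) involves only finitely many values of $\psi$, so the pointwise infimum of a chain of admissible functions is admissible. By Zorn's lemma, every admissible function lies above a minimal one.

For admissible $\psi$, let $\bar\psi(\ell,e^u)$ be the infimum of $\mathbb E\,\psi(\ell,e^U)$ over finitely supported random variables $U$ with mean $u$. This is the convex envelope of $\psi$ in $u$. For independent $U_i$ with means $u_i$, (F1) and Jensen's inequality give

$$F_{\mathbf P}(e^{\mathbf u})\le\mathbb E\,F_{\mathbf P}(e^{\mathbf U})\le\sum_i\mathbb E\,\psi(\ell_i,e^{U_i}).$$

Hence $\bar\psi\le\psi$ is admissible, and a minimal $\psi$ is convex in $\log r$.

*Minimal majorizers.* If $\psi$ is admissible, then $g_\psi$ is a three-input majorizer by Lemma 1(a). Conversely, let $g$ be any three-input majorizer. Lemma 1(b) gives

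$$G_{\mathbf P}(\mathbf r;\mathbf a)\le\sum_i g(r_i;\xi_i)$$

for $0\prec\mathbf P\prec\mathbf I$. This extends to all $\mathbf P\in\mathcal P$ by applying it to $(1-\epsilon)\mathbf P+\epsilon\operatorname{diag}(\boldsymbol\ell)$ and letting $\epsilon\to0$. Therefore

$$\psi(\ell,r)=\inf_{\xi:\ \gamma T_2=\ell}\Big\{g(r;\xi)-a\Big(\frac1r-1\Big)\Big\}$$

is finite and admissible, and $g\ge g_\psi$. With the previous step, this proves the last paragraph of the theorem.

*The equivalences.* The implications 4 ⇒ 1 ⇒ 2 are immediate. Lemma 1(b), with the same approximation of $\mathbf P$, gives 2 ⇒ 3.

Assume 3. Let $\chi(\ell,v)$ be the infimum of $a(1-1/v)$ over inputs with $\gamma T_2=\ell$ and $r(\xi)=v$, taken to be $+\infty$ if there are none. The case $n=1$ of statement 3 gives $\chi(\ell,v)\ge\log(1+\ell(v-1))$. Hence

$$\psi(\ell,v)=\min\{\chi(\ell,v),(\log v)^+\}$$

is finite and vanishes at $v=1$.

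Given $\mathbf P\in\mathcal P$ and $\mathbf v>0$, let $S$ be the set of indices with $\chi(\ell_i,v_i)<(\log v_i)^+$. By (F1) and (F2),

$$F_{\mathbf P}(\mathbf v)\le F_{\mathbf P_S}(\mathbf v_S)+\sum_{i\notin S}(\log v_i)^+ .$$

Apply statement 3 to $\mathbf P_S$ and take the infimum over each input separately. This gives $F_{\mathbf P_S}(\mathbf v_S)\le\sum_{i\in S}\chi(\ell_i,v_i)$, so $\psi$ is admissible. By construction the rule is valid for $g_\psi$, and hence for any minimal majorizer below $g_\psi$. ∎

## Appendix B: Proof of Theorem 3

*Admissibility.* For $m\in[0,1]$, direct maximization gives

$$\begin{aligned}\sup_v\{mv-\psi_{\rm P}(\ell,e^v)\}&=d(m,\ell),\\ \sup_v\{mv-\psi_{\rm EM}(\ell,e^v)\}&=d(1-m,1-\ell).\end{aligned} \tag{9}$$

Fix $\mathbf P$ and $\mathbf u=\log\mathbf r$. Let $\mathbf m\in[0,1]^n$ be the gradient of $F_{\mathbf P}(e^{\mathbf u})$ with respect to $\mathbf u$. By convexity, for every $\mathbf v$ and every admissible $\psi$,

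$$\mathbf m^T\mathbf u-F_{\mathbf P}(\mathbf r)\ge\mathbf m^T\mathbf v-F_{\mathbf P}(e^{\mathbf v})\ge\sum_i\big(m_iv_i-\psi(\ell_i,e^{v_i})\big).$$

By (9), the left side is at least $\sum_i d(m_i,\ell_i)$, and also at least $\sum_i d(1-m_i,1-\ell_i)$. Averaging these bounds with weights $\theta$ and $1-\theta$ gives $F_{\mathbf P}(\mathbf r)\le\sum_i\psi_\theta(\ell_i,r_i)$. Finally $\psi_\theta(\ell,1)=0$, because $d\ge0$ and $d(\ell,\ell)=0$.

*Minimality for $0<\theta<1$.* By (F3), every admissible $\psi$ satisfies

$$\psi(\ell,r)+\psi(1-\ell,r')\ge\log\big(\ell r+(1-\ell)r'\big). \tag{10}$$

It suffices to find, for each $(\ell,r)$, an $r'$ at which $\psi_\theta$ gives equality. An admissible $\psi\le\psi_\theta$ must then agree with $\psi_\theta$ at $(\ell,r)$.

The maximizer in (3) is the unique $m\in(0,1)$ with

$$r=\Big(\frac m\ell\Big)^{\theta}\Big(\frac{1-\ell}{1-m}\Big)^{1-\theta}. \tag{11}$$

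Define $r'$ by (11) with $(1-m,1-\ell)$ in place of $(m,\ell)$. Then $1-m$ is the maximizer for $\psi_\theta(1-\ell,r')$. Moreover $\ell r/m=(1-\ell)r'/(1-m)$, so both ratios equal $\ell r+(1-\ell)r'$. Adding the two instances of (3) gives

$$\psi_\theta(\ell,r)+\psi_\theta(1-\ell,r')=m\log\frac{\ell r}{m}+(1-m)\log\frac{(1-\ell)r'}{1-m}=\log\big(\ell r+(1-\ell)r'\big).$$

*Part (a).* Let $\psi\le\psi_{\rm P}$ be admissible. Then (10), with $q=(1-\ell)r'$, gives

$$\psi(\ell,r)\ge\sup_{q>0}\{\log(\ell r+q)-q+1-\ell\}=\psi_1(\ell,r).$$

If instead $\psi\le\psi_{\rm EM}$, then (10), with $q=\ell/r'$, gives

$$\psi(\ell,r)\ge\sup_{q>0}\{\log(qr+1-\ell)-q+\ell\}=\psi_0(\ell,r).$$

By (9), $\psi_1\le\psi_{\rm P}$ and $\psi_0\le\psi_{\rm EM}$. With Theorem 1, this proves (a) and minimality at the endpoints.

*Part (b).* The inequality follows from (9). Equality requires a single $m$ for which both suprema in (9) are attained at $v=\log r$. This means $m=\ell r$ and $1-m=(1-\ell)/r$, so $r=1$ or $r=(1-\ell)/\ell$.

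*Part (c).* The maximizer $m$ in (3) is unique, so it is the derivative of $\psi_\theta$ with respect to $\log r$. The function $g_{\psi_\theta}$ is strictly convex in $\log r$, and it is minimized where $m=a/r$. Substitution in (11) gives (4), whose left side increases from $0$ to $\infty$ on $r>a$. At the endpoints, use $m=(1-(1-\ell)/r)^+$ for $\theta=0$ and $m=\min\{\ell r,1\}$ for $\theta=1$. ∎

## Appendix C: Proof of Theorem 5

Here $\ell=\gamma/(1+\gamma)$, $t=s/(1+\gamma)$ and $a=s\gamma/(1+\gamma)^2\le s/4$. Write $x_j=1/\gamma^{(j)}$ and $s=1+\lambda/J$. Put

$$\kappa(\lambda)=\frac{\lambda}{1-e^{-\lambda}}>\lambda^+,\qquad W(\lambda)=\int_{\lambda^+}^{\kappa(\lambda)}(z-\lambda)\,dz,$$

with $\kappa(0)=1$. For $\lambda>0$ we have $W(\lambda)+W(-\lambda)=\lambda^2e^\lambda/(e^\lambda-1)^2$. Therefore

$$\int_{\mathbb R}W=\sum_{k\ge1}k\int_0^\infty\lambda^2e^{-k\lambda}\,d\lambda=\frac{\pi^2}3 .$$

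A change of variables gives

$$J^3\,\mathbb E\,\mathcal E=\int_{-J}^\infty J^2\mathcal E\big(\gamma^{(J)},1+\lambda/J\big)\,\rho(1+\lambda/J)\,d\lambda. \tag{12}$$

*Lower bound.* Fix $\lambda$, and take $J$ so large that $0<s<2$. By Theorem 4(c), $\gamma^{(j+1)}$ lies between $\gamma^{(j)}$ and $a/(1-a)$. Equivalently, $x_{j+1}$ lies between $x_j$ and $B(x_j)$, where

$$B(x)=\frac{x+2+1/x}{s}-1 .$$

The map $B$ is increasing on $[1,\infty)$, and $B(1)>1$. So the sequence $b_0=1$, $b_{j+1}=B(b_j)$ increases. By induction, $1\le x_j\le b_j$ for every choice of monotone rules.

Unrolling the recursion gives

$$b_j=s^{-j}+\sum_{k<j}s^{-(j-1-k)}\Big(\frac2s-1+\frac1{sb_k}\Big).$$

For $j\le J$, the powers of $s$ lie between positive constants that depend only on $\lambda$. Hence $b_j\ge c(j+1)$ for some $c>0$ and all large $J$, and the terms $1/(sb_k)$ contribute $O(\log J)$ to $b_J$. It follows that

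$$\frac{b_J}{J}\to\int_0^1e^{-\lambda z}\,dz=\frac1{\kappa(\lambda)}.$$

Thus $\liminf J\gamma^{(J)}\ge\kappa(\lambda)$, however the rules are chosen for each $J$. By (7), $\liminf J^2\mathcal E\ge W(\lambda)$. Fatou's lemma in (12) gives $\liminf J^3V_J\ge\pi^2\rho(1)/3$.

*MU-SBL.* Now $x_{j+1}=(x_j+1)/s$, so

$$x_J=s^{-J}+\sum_{k=1}^Js^{-k},\qquad \gamma^{(J)}-(s-1)=(2-s)s^{-J}\gamma^{(J)}.$$

For fixed $\lambda$, this gives $J\gamma^{(J)}\to\kappa(\lambda)$ and $J^2\mathcal E\to W(\lambda)$. The inequality of arithmetic and geometric means gives $\gamma^{(J)}\le s^{(J+1)/2}/J$. For $J\ge2$ we obtain three bounds.

- If $s\le1$, then $\mathcal E\le\gamma^{(J)}(\gamma^{(J)}+1-s)$. So $J^2\mathcal E\le(1+|\lambda|)e^{-|\lambda|/2}$.
- If $1<s\le2$, then $\gamma^{(J)}\ge s-1$ and $\mathcal E\le\frac12(\gamma^{(J)}-s+1)^2$. So $J^2\mathcal E\le s^{-J}\le(1+\lambda/2)^{-2}$.
- If $s>2$, then $t>1$ at $\gamma^{(J)}$. So $\mathcal E=t-1-\log t\le t-1\le s^{1-J}$.

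Outside any fixed neighborhood of $s=1$, the gap is therefore exponentially small in $J$, uniformly in $s$. Inside a small neighborhood, $\rho$ is bounded and the first two bounds are integrable in $\lambda$. Dominated convergence in (12) gives $J^3\,\mathbb E\,\mathcal E\to\pi^2\rho(1)/3$. Since MU-SBL is monotone, the theorem follows. ∎
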